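# Beyond the Critical Scale: Exact Explosion Rates for ResNets with Fractional Weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** A residual network (ResNet) of depth $L$ is commonly stabilized by multiplying its residual branches by $L^{-\beta}$. Marion, Fermanian, Biau and Vert observed experimentally that, when the weights are correlated across layers like fractional Gaussian noise of Hurst index $H$, the network passes from the identity to explosion at $\beta=\eta:=\max(H,1/2)$. To our knowledge, explosion has been proved only for independent layers, $H=1/2$. In this work, we prove it for every $H\in(0,1)$ in the ReLU architecture of those experiments, and we determine its rate. We bound the error between a window of layers and a simpler model, uniformly over the inputs, and then use that model as a proxy in every window. For $0<\beta<\eta$, the logarithm of the output norm grows as $\lambda L^{1-\beta/\eta}$. The constant $\lambda$ is explicit for $H\le 1/2$ and is a Lyapunov exponent for $H>1/2$. It is positive at every width $d\ge3$. This threshold is sharp: at width two, the network explodes if $H>1/2$ and collapses to zero if $H<1/2$.

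**Keywords:** ResNet, Large-depth scaling, Fractional Brownian motion, Error bound, Lyapunov exponent

## 1 Introduction

The scale of the residual branches decides whether a very deep ResNet is usable at initialization. If it is too small, the network computes the identity, and if it is too large, the signal is expected to explode. For independent layers and the scale $L^{-\beta}$, Marion et al. [15] proved that the transition occurs at $\beta=1/2$.

The same authors explored dependent layers by taking the weights to be increments of fractional Brownian motions [15, Section 4.1]. Their experiments suggest a transition from identity to explosion at $\beta=H$ when $H>1/2$, and a saturation at $\beta=1/2$ when $H<1/2$. The explosive side of this diagram does not follow from a limit theorem at the critical scale. Such a theorem describes one window of layers, whereas a supercritical network contains a diverging number of dependent windows, each of which may expand or contract the signal.

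Our approach comes from the safety verification method of Sayed, Meyer and Ghazel [16]. They express the gap between a residual block $x+f(x)$ and the flow of $f$ through the second-order remainder $\frac12f'f$. They enclose this error over a whole input set, keeping its direction as well as its size, and then use one model as a proxy for the other. We do the same on each window of a deep random network. Uniformity over the inputs lets us restart the proxy from whatever state the earlier layers have produced. The direction of the error matters when $H\le1/2$, because its mean contributes to the growth rate.

Our contributions are the following, with $\eta=\max(H,1/2)$ and $0<\beta<\eta$.

- For every $H\in(0,1)$ and width $d\ge2$, we prove that $L^{-(1-\beta/\eta)}\log(|h_L|/|h_0|)$ converges in probability to a constant $\lambda(H,d)$, where $h_0$ is the input and $h_L$ the output.
- We prove that $\lambda(H,d)>0$ for all $d\ge3$. Together with the identity regime $\beta>\eta$, this establishes the diagram observed in [15] for the outputs. Explosion of the Jacobian follows.
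- We show that explosion can fail: $\lambda(H,2)$ has the sign of $H-1/2$.

*Related work.* For independent layers, explosion is proved in [15] for $d\ge9$, with upper and lower bounds on the rate at larger widths. Hayou [11] analyzes the critical limit at finite width and finds a change of behavior at small widths. For long-range dependent weights, Benning, Nourdin and Peccati [2] identify the critical scaling and its limit, a Young differential equation. Hairer and Li [10] obtain diffusion limits and a Green–Kubo formula for slow–fast systems driven by fractional noise, and our constant $D_H$ is a discrete counterpart of their formula. Their result concerns bounded time intervals, $H>1/3$, smooth coefficients and a Markov fast variable. Here the time interval diverges, $H$ is arbitrary, the activation is ReLU and the inner weights are not Markov.

Several of our tools are known. Proposition 1 is a Young estimate in the manner of Davie [4]; see [1] for related estimates on ResNets. The dyadic argument of Section 3.3 follows the stochastic sewing method of Lê [13]. The use of unitary operators to prove that a Lyapunov exponent is positive goes back to Furstenberg [7]. Extensions of his theorem to non-identically distributed matrices appear in [8, 9].

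*Organization of the paper.* Section 2 defines the models and the two problems that we solve. Section 3 bounds the error between the network and its proxies and deduces the phase diagram (Theorem 4). Section 4 evaluates the rates, and Section 5 concludes.

## 2 Preliminaries

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, $\|\cdot\|_p$ for the $L^p$ norm of a random variable, and $\mathbb S$ for the unit sphere of $\mathbb R^d$. Constants $C$ may depend on $H$, $d$, fixed exponents and their subscripts, but not on the depth.

### 2.1 ResNet and proxy models

Fix $d\ge2$, $H\in(0,1)$, $\beta>0$ and $h_0\in\mathbb R^d\setminus\{0\}$. We consider the model called res-3 in [15]:
$$h_k=h_{k-1}+f_k(h_{k-1}),\qquad f_k(x)=\alpha V_kg_k(x),\qquad g_k(x)=\mathrm{ReLU}(W_kx),\qquad \alpha=L^{-\beta}.\tag{1}$$
The $2d^2$ entries of $\sqrt d\,V_k$ and $\sqrt d\,W_k$ are the increments over $[k-1,k]$ of independent standard two-sided fractional Brownian motions (fBm) of index $H$. Each entry is a stationary Gaussian sequence with covariance
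$$\rho(r)=\tfrac12\left(|r+1|^{2H}-2|r|^{2H}+|r-1|^{2H}\right).$$
We have $|\rho(r)|\le C(1+|r|)^{2H-2}$, so the weights are mixing, and $\sum_{j,k=1}^n\rho(j-k)=n^{2H}$. For $r\neq0$, $\rho(r)$ has the sign of $H-1/2$. If $H<1/2$, then $\sum_{r\ge1}\rho(r)=-1/2$.

Every layer is positively homogeneous. It is therefore enough to study a window of layers on the input set $\mathbb S$.

Set $g_k'(x)=\mathrm{diag}(1\{W_kx>0\})W_k$. For standard Gaussians $Z,Z'$ of correlation $c$, the arc-cosine kernel [3] is
$$\kappa(c)=\mathbb E[Z_+Z'_+]=\frac{\sqrt{1-c^2}+c(\pi-\arccos c)}{2\pi}.$$
It is strictly increasing, with $\kappa(-1)=0$, $\kappa(0)=1/(2\pi)$ and $\kappa(1)=1/2$. For $u\in\mathbb S$ and $\mathbf 1=(1,\dots,1)^\top$,
$$\mathbb Eg_k(u)=\frac{\mathbf 1}{\sqrt{2\pi d}},\qquad \mathbb E\langle g_k(u),g_j(u)\rangle=\kappa(\rho(k-j)),\qquad \mathbb E[g_k'(u)^\top g_j(u)]=\kappa(\rho(k-j))\,u.\tag{2}$$
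The last identity holds because the components of the rows of $W_k$ orthogonal to $u$ are centered and independent of $(W_ku,W_ju)$.

For $H>1/2$, we also use the continuous model $dX_t=|X_t|\,dB_t$, where $B$ is a standard fBm in $\mathbb R^d$. The lift $\iota(x)=(|x|,x)$ makes it linear, with flow
$$dG_{s,t}=\mathsf M(dB_t)\,G_{s,t},\qquad G_{s,s}=\mathrm{Id},\qquad \mathsf M(z)=\begin{pmatrix}0&z^\top\\ z&0\end{pmatrix}.\tag{3}$$
Fix $\nu\in(1/2,H)$. We use the following standard facts on Young equations [6]. Equation (3) has a unique flow for every real or complex $\nu$-Hölder driver $w$ in place of $B$. This flow is continuous in $w$ for the Hölder norm. It is the limit of the Euler products $\prod(\mathrm{Id}+\mathsf M(\Delta w))$, uniformly on bounded sets of drivers. In particular, the flow driven by $w_t+zt$ is analytic in $z$.

For real drivers, the flow lies in the Lorentz group $SO^+(1,d)$, which preserves the cone $\iota(\mathbb R^d)$; see [5]. For $G$ in this group, define $G\cdot x$ by $\iota(G\cdot x)=G\iota(x)$, and put $[Gu]=G\cdot u/|G\cdot u|$. The map $u\mapsto[Gu]$ is a conformal diffeomorphism of $\mathbb S$ with Jacobian $|G\cdot u|^{-(d-1)}$.

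By the polar decomposition, $|G\cdot u|=\cosh R+\langle e_G,u\rangle\sinh R$ for $u\in\mathbb S$, where $R=\log\|G\|$ and $e_G\in\mathbb S$. Hence
$$\|G\|^{-1}\le|G\cdot u|\le\|G\|,\qquad |G\cdot u|\ge\tfrac14\|G\|\,|u+e_G|^2.\tag{4}$$

### 2.2 Problem definition

Our first problem concerns a single window.

**Problem 1 (Error Bounding).** Describe the change in $\log|h_k|$ over a window of layers by a tractable proxy. The error must be negligible compared with the growth over that window, uniformly in the state delivered by the earlier layers.

The second is the question raised by the experiments of [15].

**Problem 2 (Explosion).** For $0<\beta<\eta=\max(H,1/2)$, determine whether $|h_L|/|h_0|$ diverges as $L\to\infty$, and at which rate.

## 3 Proposed approach

### 3.1 Error function

For $a<b$, let $F_{a,b}=\sum_{a<k\le b}f_k$. We compare layers $a+1,\dots,b$ with the single residual block $x+F_{a,b}(x)$. The error is
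$$\varepsilon_{a,b}=h_b-h_a-F_{a,b}(h_a)=\sum_{a<k\le b}\big(f_k(h_{k-1})-f_k(h_a)\big).\tag{5}$$
For smooth blocks, its leading term is $\sum_{j<k}f_k'f_j$. When all blocks equal $f/(b-a)$, this term tends to the error function $\frac12f'f$ of [16]. Since ReLU is not smooth, we work instead with the exact identities
$$\varepsilon_{a,a+1}=0,\qquad \varepsilon_{a,b}=\varepsilon_{a,v}+\varepsilon_{v,b}+F_{v,b}(h_v)-F_{v,b}(h_a)\quad(a<v<b).\tag{6}$$

### 3.2 Bounding the error for $H>1/2$

We start with a deterministic bound, valid for any Lipschitz blocks that vanish at the origin.

**Proposition 1.** *There is $c_0\in(0,1/4]$, depending only on $\nu$, with the following property. Let $K,N>0$, and suppose that $\mathrm{Lip}(F_{a,b})\le\omega_{a,b}:=K((b-a)/N)^\nu$ for all $a<b$ in a window. Whenever $\omega_{a,b}\le c_0$,*
$$|\varepsilon_{a,b}|\le c_0^{-1}\omega_{a,b}^2|h_a|,\qquad |h_b-h_a|\le2\omega_{a,b}|h_a|.$$

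*Proof.* Let $\tau=(2/3)^{2\nu-1}<1$ and $c_0=(1-\tau)/4$. The second bound follows from the first, which we prove by induction on $b-a$. It is trivial for $b-a=1$. Otherwise, choose $v$ so that both parts have length at most $\frac23(b-a)$. Then $\omega_{a,v}^2+\omega_{v,b}^2\le\tau\omega_{a,b}^2$. By (6) and the induction hypothesis,
$$|\varepsilon_{a,b}|\le\big(c_0^{-1}\tau(1+2c_0)+2\big)\omega_{a,b}^2|h_a|\le(c_0^{-1}\tau+4)\,\omega_{a,b}^2|h_a|=c_0^{-1}\omega_{a,b}^2|h_a|.\qquad\square$$

If $K\le c_0N^\nu$, any $n$ consecutive layers split into at most $C(1+K^{1/\nu}n/N)$ intervals with $\omega\le c_0$. On each of them, the norm changes by a factor of at most two. Thus
$$\big|\log(|h_k|/|h_0|)\big|\le C(1+K^{1/\nu}n/N)\qquad(k\le n).\tag{7}$$
We may also apply Proposition 1 to the Euler products of (3) and pass to the limit. If the driver has Hölder constant $K$, this gives
$$\|G_{s,t}-\mathrm{Id}-\mathsf M(B_t-B_s)\|\le CK^2|t-s|^{2\nu},\qquad \log\|G_{s,t}\|\le C(1+K^{1/\nu}|t-s|),\tag{8}$$
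where the first bound requires $K|t-s|^\nu\le c_0$.

The next result verifies the hypothesis for the network (1).

**Proposition 2.** *For $H>1/2$ and $p\ge2$, $\|\mathrm{Lip}(F_{a,b})\|_p\le C_p\alpha(b-a)^H$.*

*Proof.* Let $m=b-a$, and let $W_k^j$ be row $j$ of $W_k$. The map $F_{a,b}$ is continuous and piecewise linear. Each entry of its Jacobian is $\alpha$ times a sum of $d$ terms of the form
$$Y(x)=\sum_{a<k\le b}V_k^{ij}W_k^{jl}\,1\{\langle W_k^j,x\rangle>0\}.$$
Condition on $W$. Put $\sigma^2=\sum_k(W_k^{jl})^2$, and let $Q$ give mass $(W_k^{jl})^2/\sigma^2$ to the point $W_k^j$.

The matrix $(\rho(k-k'))_{k,k'\le m}$ has norm at most $Cm^{2H-1}$, by its row sums. So $Y$ is a centered Gaussian process with $Y(0)=0$, whose canonical distance is at most $Cm^{H-1/2}\sigma$ times the $L^2(Q)$ distance between half-space indicators. Half-spaces form a VC class, so their covering numbers at radius $\delta\le1$ are at most $C\delta^{-C}$, uniformly in $Q$ [17, Section 2.6].

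Dudley's entropy bound [17, Section 2.2] now bounds the conditional $L^p$ norm of $\sup_x|Y(x)|$ by $C_pm^{H-1/2}\sigma$. Finally, $\|\sigma\|_p\le C_p\sqrt m$. $\square$

We now couple the network with (3). Set
$$N=\big(\sqrt{2\pi d}/\alpha\big)^{1/H}.$$
The vectors $V_k\mathbf 1$ are the unit increments of a standard fBm $\mathbf b$ in $\mathbb R^d$. By self-similarity, $B_t=N^{-H}\mathbf b_{Nt}$ is also a standard fBm. By (2),
$$F_{a,b}(x)=|x|(B_{b/N}-B_{a/N})+\tilde F_{a,b}(x),\qquad \tilde F_{a,b}(x)=\alpha\sum_{a<k\le b}V_k\big(g_k(x)-\mathbb Eg_k(x)\big).$$

Fix an integer $T\ge1$ and let $n=\lceil TN\rceil$. Let $K$ be the smallest constant that satisfies the hypothesis of Proposition 1 on $[0,n]$ and bounds the $\nu$-Hölder constant of $B$ on $[0,n/N]$.

All moments of $K$ are bounded uniformly in $\alpha$. This is standard for the Hölder constant of $B$. For the blocks, every integer interval is a union of dyadic intervals, at most two of each length. Proposition 2 therefore bounds the $p$-th moment by
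$$C_p\sum_{2^\ell\le n}n2^{-\ell}(2^\ell/N)^{p(H-\nu)},$$
which is at most $C_{p,T}$ when $p(H-\nu)>1$.

The term $\tilde F$ is negligible. For $u\in\mathbb S$ and $0\le a<b\le n$, (2) gives
$$\mathbb E|\tilde F_{a,b}(u)|^2\le\alpha^2\sum_{j,k=1}^n\rho(j-k)\,|\kappa(\rho(j-k))-\kappa(0)|.$$
Lags up to a fixed $r_0$ contribute $O(r_0\alpha^2n)=o(1)$. The other lags contribute at most $C_T\sup_{r>r_0}|\kappa(\rho(r))-\kappa(0)|$, which is small for large $r_0$. Hence $\tilde F_{a,b}(u)\to0$ in $L^2$. Since $\mathrm{Lip}(\tilde F_{a,b})\le C_TK$, a finite net gives $\sup_{\mathbb S}|\tilde F_{a,b}|\to0$ in probability.

It remains to add up the errors. Take $h_0\in\mathbb S$, and work on the event $K\le K_0$ with constants depending on $K_0$ and $T$. For small $\alpha$, (4), (7) and (8) bound all states and flows in the window, and keep all states away from zero.

Cut the window at $k_i=\lfloor in/m\rfloor$, with $m$ large and fixed. On piece $i$, write $h=h_{k_{i-1}}$, let $z$ be the increment of $B$, and let $e_i=\sup_{\mathbb S}|\tilde F_{k_{i-1},k_i}|$. Proposition 1 gives
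$$h_{k_i}=h+|h|z+O(m^{-2\nu}+e_i).$$
Moreover, $\big|h+|h|z\big|=|h|+\langle h,z\rangle+O(|z|^2)$ and $|z|=O(m^{-\nu})$. Using (8), we obtain
$$\iota(h_{k_i})=G_{k_{i-1}/N,\,k_i/N}\,\iota(h_{k_{i-1}})+O(m^{-2\nu}+e_i).$$
The flow is linear, so telescoping yields
$$|\iota(h_n)-G_{0,T}\,\iota(h_0)|\le C\Big(m^{1-2\nu}+\sum_{i\le m}e_i+N^{-\nu}\Big).$$
We let $\alpha\to0$, then $m\to\infty$, then $K_0\to\infty$. This solves Problem 1 for $H>1/2$.

**Theorem 1.** *Let $H>1/2$, fix $T$, and let $n=\lceil TN\rceil$. As $\alpha\to0$,*
$$\sup_{h_0\in\mathbb S}\big|\log|h_n|-\log|G_{0,T}\cdot h_0|\big|\longrightarrow0\quad\text{in probability}.$$
*The second logarithm is bounded in absolute value by $C_T(1+K^{1/\nu})$, and so is the first on the event $K\le c_0N^\nu$. All moments of $K$ are bounded uniformly in $\alpha$.*

### 3.3 Bounding the error for $H\le1/2$

In this range, the errors (5) can accumulate at the same order as the growth. We keep the single residual block as the proxy and compute the mean of its error.

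Let $\mathcal F_s$ be generated by all the $W_k$ and by $(V_k)_{k\le s}$, and let $\mathbb E_s$ be the corresponding conditional expectation. Put $\theta=H$ if $H<1/2$, and $\theta=1/4$ if $H=1/2$. For $k>s$,
$$\|\mathbb E_sV_k\|_p\le C_p(k-s)^{\theta-1}.\tag{9}$$
For $H=1/2$, the left side vanishes. For $H<1/2$, the moving-average representation of fBm [14] bounds the variance of each entry by
$$C\int_{k-s}^\infty\big(t^{H-1/2}-(t-1)^{H-1/2}\big)^2dt\le C(k-s)^{2H-2}.$$

The Gaussian sequence $(V_k-\mathbb E_sV_k)_{k>s}$ is independent of $\mathcal F_s$. Its entries are independent, each with covariance $(\rho(k-j)-\bar\rho_s(j,k))/d$. Here $\bar\rho_s$ is positive semidefinite, and
$$|\bar\rho_s(j,k)|\le C(j-s)^{\theta-1}(k-s)^{\theta-1}.\tag{10}$$
Consequently, if $p\ge2$ and the vectors $z_k$ are $\mathcal F_s$-measurable with $\|z_k\|_{2p}\le\zeta$, then
$$\Big\|\mathbb E_s\sum_{s<k\le s+m}V_kz_k\Big\|_p\le C_p\zeta m^\theta,\qquad \Big\|\sum_{s<k\le s+m}V_kz_k\Big\|_p\le C_p\zeta\sqrt m.\tag{11}$$
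The first bound follows from (9) and Hölder's inequality. For the second, the centered sum is conditionally Gaussian with covariance at most $\frac2d\sum_k|z_k|^2\,\mathrm{Id}$, because $\sum_r|\rho(r)|\le2$.

The state depends on the inner weights, so we need to average them uniformly over $\mathbb S$.

**Proposition 3.** *Fix integers $m\ge1$, $j$ and $k$. Let $\Psi_v(y,y')$ be either $g_{v+k}'(y')^\top g_{v+j}(y)$ or $\langle g_{v+k}(y'),g_{v+j}(y)\rangle$. Then*
$$\lim_{\delta\to0}\limsup_{I\to\infty}\ \mathbb E\sup\Big|\frac1I\sum_{i=0}^{I-1}\Psi_{im}(y_i,y_i')-\mathbb E\Psi_0(u,u)\Big|=0,$$
*where the supremum is over $u\in\mathbb S$ and all points $y_i,y_i'$ within distance $\delta$ of $u$.*

*Proof.* For fixed $u_0\in\mathbb S$, almost surely no coordinate of $W_ku_0$ vanishes. Thus $\Psi_0$ is almost surely continuous at $(u_0,u_0)$, and it is locally dominated by $C\|W_j\|\|W_k\|$. Given $\tau>0$, there is therefore a ball around $u_0$ on which the oscillation of $\Psi_0$ has mean at most $\tau$.

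Cover $\mathbb S$ by finitely many of these balls with their radii halved, and take $\delta$ smaller than all the half radii. Then $u$ and all the $y_i,y_i'$ lie in one of the full balls. The $m$-step shift of the weights is ergodic, since they are mixing. The $L^1$ ergodic theorem, applied to the values at the centers and to the oscillations, bounds the upper limit by $2\tau$. $\square$

Fix $q$ with $1/(1-\theta)<q<2$, and let $n$ be the power of two in $[\alpha^{-q},2\alpha^{-q})$. Then
$$\alpha\sqrt n=O(\alpha^{1-q/2}),\qquad \alpha n^\theta=o(\alpha^2n).\tag{12}$$
Let $\chi$ be a smooth, compactly supported function equal to $1$ on the ball of radius two. In the rest of this subsection, we replace $g_k$ by $\chi g_k$ in (1), (5) and (6). The functions $g_k$, their Lipschitz constants and their derivatives are then bounded by $C\|W_k\|$.

Let $(x_k)_{s\le k\le s+n}$ be the trajectory of this truncated network from an $\mathcal F_s$-measurable point $x_s=u\in\mathbb S$. Put $\Delta=x_{s+n}-u$. All estimates below are uniform in $s$ and $u$.

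**Size of the error.** Define
$$\Gamma_p=\max_{s\le a<b\le s+n}\frac{\|x_b-x_a\|_p}{\alpha\sqrt{b-a}}.$$
The triangle inequality gives $\Gamma_p\le C_p\sqrt n$.

Consider an interval whose length $l$ is a power of two. Repeated bisection in (6) writes its error as $\sum_{\ell\ge1}R_\ell$, where
$$R_\ell=\sum_{[a,b]}\big(F_{v,b}(x_v)-F_{v,b}(x_a)\big).$$
This sum runs over the $l2^{-\ell}$ consecutive subintervals of length $2^\ell$, and $v$ is the midpoint of $[a,b]$.

Apply (11) with $z_k=g_k(x_v)-g_k(x_a)$. Each summand has $L^p$ norm at most $C_p\Gamma_{4p}\alpha^22^\ell$. Its conditional mean given $\mathcal F_v$ has norm at most $C_p\Gamma_{4p}\alpha^22^{\ell(\theta+1/2)}$. After these means are subtracted, the summands are martingale differences. Burkholder's inequality gives
$$\|R_\ell\|_p\le C_p\Gamma_{4p}\,\alpha^2l\,\Big((2^\ell/l)^{1/2}+2^{\ell(\theta-1/2)}\Big).$$
Summing over $\ell$ bounds the error by $C_p\Gamma_{4p}\alpha^2l$. By (11), the increment of the proxy has norm at most $C_p\alpha\sqrt l$.

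Splitting an arbitrary interval according to the binary expansion of its length, we obtain
$$\Gamma_p\le C_p\big(1+\alpha^{1-q/2}\,\Gamma_{4p}\big).$$
Iterating this $\lceil1/(1-q/2)\rceil$ times and then using the crude bound gives $\Gamma_p\le C_p$. In particular,
$$\|x_k-u\|_p\le C_p\alpha\sqrt n,\qquad \|\varepsilon_{s,s+n}\|_p\le C_p\alpha^2n.\tag{13}$$
A union bound with large $p$ shows that $\max_k|x_k-u|\to0$ in probability.

**Mean of the error.** Fix a power of two $m$, and stop the bisection of $[s,s+n]$ at length $m$:
$$\Delta=F_{s,s+n}(u)+\sum_{2^\ell>m}R_\ell+\sum_v\varepsilon_{v,v+m},\qquad v=s,s+m,\dots,s+n-m.$$
By (11), (12) and the preceding bounds on conditional means, the first two terms contribute at most $\alpha^2n(Cm^{\theta-1/2}+o(1))$ to $\mathbb E_s\Delta$ in $L^1$.

Fix $v$ and set $y_k=\sum_{v<j<k}V_jg_j(x_v)$ for $v<k\le v+m$. By (5), $\|x_{k-1}-x_v-\alpha y_k\|_p\le C_{p,m}\alpha^2$. Using (5) again,
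$$\varepsilon_{v,v+m}=\alpha\sum_{v<k\le v+m}V_k\big(g_k(x_v+\alpha y_k)-g_k(x_v)\big)+O_m(\alpha^3)\quad\text{in }L^1.$$
Replace the leading factor $V_k$ by $V_k-\mathbb E_vV_k$. By (9) and (11), this costs at most $C\alpha^2m^{\theta+1/2}$. The term containing $g_k(x_v)$ then has conditional mean zero. Gaussian integration by parts, conditionally on $\mathcal F_v$, gives
$$\mathbb E_v\big[(V_k-\mathbb E_vV_k)\,g_k(x_v+\alpha y_k)\big]=\frac\alpha d\sum_{v<j<k}\big(\rho(k-j)-\bar\rho_v(j,k)\big)\,\mathbb E_v\big[g_k'(x_v+\alpha y_k)\big]^\top g_j(x_v).$$
This formula is valid for Lipschitz $g_k$. Indeed, the conditional covariance of $y_k$ is a multiple of the identity, so either $y_k$ has a conditional density or both sides vanish.

By (10), dropping $\bar\rho_v$ costs at most $C\alpha^2m^{2\theta}$ for each $v$. Up to an $L^1$ error of $\alpha^2n(Cm^{\theta-1/2}+o(1))$, we find that $\mathbb E_s\Delta$ equals
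$$\frac{\alpha^2}d\,\mathbb E_s\sum_v\ \sum_{v<j<k\le v+m}\rho(k-j)\,g_k'(x_v+\alpha y_k)^\top g_j(x_v).$$
With probability tending to one, all evaluation points lie within any prescribed distance of $u$, where the truncation is inactive. The complementary event contributes $o(\alpha^2n)$ by the Cauchy–Schwarz inequality. By Proposition 3 and (2), the last expression is therefore
$$\frac{\alpha^2n}d\sum_{r=1}^{m-1}\Big(1-\frac rm\Big)\rho(r)\kappa(\rho(r))\,u+o(\alpha^2n)\quad\text{in }L^1.$$
We let $\alpha\to0$ and then $m\to\infty$. The sum over $r$ tends to $(D_H-1/2)/2$, where
$$D_H=\sum_{r\in\mathbb Z}\rho(r)\,\kappa(\rho(r)).\tag{14}$$

**Second moment.** Let $Y=F_{s,s+n}(u)-\mathbb E_sF_{s,s+n}(u)$. By (11) and (13), $\|\Delta-Y\|_2=o(\alpha\sqrt n)$. Hence $\Delta\Delta^\top-YY^\top=o(\alpha^2n)$ in $L^1$. Moreover,
$$\mathbb E_s[YY^\top]=\frac{\alpha^2}d\sum_{s<j,k\le s+n}\big(\rho(k-j)-\bar\rho_s(j,k)\big)\langle g_j(u),g_k(u)\rangle\,\mathrm{Id}.$$
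Dropping $\bar\rho_s$ costs $O(\alpha^2n^{2\theta})$. Dropping the lags above $m$ costs at most $C\alpha^2n\sum_{r>m}|\rho(r)|$. Proposition 3 and (2) apply to each remaining lag, and we again let $m\to\infty$ last. This solves Problem 1 for $H\le1/2$.

**Theorem 2.** *Let $H\le1/2$. The truncated trajectory satisfies (13). As $\alpha\to0$,*
$$\mathbb E_s\Delta=\alpha^2n\,\frac{D_H-1/2}{2d}\,u+o(\alpha^2n),\qquad \mathbb E_s[\Delta\Delta^\top]=\alpha^2n\,\frac{D_H}d\,\mathrm{Id}+o(\alpha^2n)$$
*in $L^1$, uniformly in $s$ and in the $\mathcal F_s$-measurable input $u\in\mathbb S$.*

### 3.4 Growth of the continuous proxy

Let $H>1/2$ again. The increments of $B$ are ergodic, and $\log\|G_{0,1}\|$ is integrable by (8). Kingman's subadditive theorem [12] gives a constant $\gamma=\gamma(H,d)\ge0$ such that
$$T^{-1}\log\|G_{0,T}\|\longrightarrow\gamma\quad\text{in }L^1\tag{15}$$
along integers $T$.

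We must show that $\gamma>0$, and that the state entering a window cannot align with the contracting direction of that window. Call a random $u\in\mathbb S$ *admissible* if it is a function of $(B_t)_{t\le0}$ and of randomness independent of $B$. Both facts will follow from an independent component hidden in the noise.

**Proposition 4.** *Let $S$ be the continuous path with $S_0=0$ and slope $Z_j$ on $[j,j+1]$, where the $Z_j$, $j\in\mathbb Z$, are independent standard Gaussian vectors. There is $a_H>0$ such that $B$ has the law of $B'+a_HS$. Here $B'$ is independent of $S$, is locally $\nu$-Hölder, and has increments that are stationary under integer shifts.*

*Proof.* It suffices to treat one coordinate. For a compactly supported step function $\phi$, the spectral representation of fBm gives
$$\mathrm{Var}\int\phi\,dB=c_H\int|\hat\phi(\xi)|^2|\xi|^{1-2H}d\xi.$$
Let $\phi_j=\int_j^{j+1}\phi$ and $\psi=\sum_j\phi_j1_{[j,j+1)}$. Then
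$$|\hat\psi(\xi)|^2\le\Big|\sum_j\phi_je^{-\mathrm ij\xi}\Big|^2\min(1,4\xi^{-2}).$$
Since $0<2H-1<1$, the $2\pi$-periodization of $|\xi|^{2H-1}\min(1,4\xi^{-2})$ is bounded. Hence $\int|\hat\psi|^2|\xi|^{2H-1}d\xi\le C\sum_j\phi_j^2$. By the Plancherel identity and the Cauchy–Schwarz inequality,
$$\sum_j\phi_j^2=\int\phi\psi\le C\Big(\mathrm{Var}\int\phi\,dB\Big)^{1/2}\Big(\sum_j\phi_j^2\Big)^{1/2}.$$
The left side equals $\mathrm{Var}\int\phi\,dS$. Thus $\mathrm{Cov}(B)-a_H^2\,\mathrm{Cov}(S)$ is positive semidefinite for small $a_H$.

Take $B'$ to be a centered Gaussian process with this covariance. Its increments have the required stationarity and have variance at most $|t-s|^{2H}$. Kolmogorov's criterion gives the Hölder regularity. $\square$

For a fixed $\nu$-Hölder path $w$, let $A_w(z)$ be the flow over $[0,1]$ driven by $w_t+zt$. The slope $z$ can steer the state toward any prescribed direction.

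**Proposition 5.** *If $e,u\in\mathbb S$ and $u\ne-e$, then $[A_w(me)u]\to e$ as the integer $m$ tends to infinity.*

*Proof.* Divide $[0,1]$ into $m$ equal pieces and rescale each to unit length. On each piece, the driver is $te$ plus a path of Hölder constant $O(m^{-\nu})$. Its flow is thus $\exp\mathsf M(e)+o(1)$, uniformly over the pieces.

Each piece therefore sends the cosine $c$ between the state and $e$ to $\varphi(c)+o(1)$, where
$$\varphi(c)=\frac{c+\tanh1}{1+c\tanh1}.$$
The map $\varphi$ is increasing, and $\varphi(c)-c$ has a positive lower bound on each compact subset of $(-1,1)$. Fix $\delta\in(0,1)$. For large $m$, the cosine exceeds $1-\delta$ after a bounded number of pieces and then stays above that value. $\square$

**Theorem 3 (Growth of the proxy).** *For $H>1/2$ and $d\ge2$, we have $\gamma>0$. Moreover, as $T\to\infty$,*
$$\delta_T:=\sup_{u\text{ admissible}}\mathbb E\big|T^{-1}\log|G_{0,T}\cdot u|-\gamma\big|\longrightarrow0.$$

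*Proof.* Both statements concern laws, so we may take $B=B'+a_HS$.

*Positivity.* Equip $\mathbb S$ with its uniform probability measure. The operators
$$(U_G\phi)(u)=|G\cdot u|^{-(d-1)/2}\phi([Gu])$$
are unitary on $L^2(\mathbb S)$ and satisfy $U_{G_2G_1}=U_{G_1}U_{G_2}$. Fix a Hölder path $w$ and put $A=A_w(a_HZ_0)$. We claim that $\|\mathbb EU_A\|<1$.

Otherwise, there are unit vectors $\phi_i,\psi_i$ with $\mathbb E\langle U_A\phi_i,\psi_i\rangle\to1$. Along a subsequence, $U_A\phi_i-\psi_i\to0$ in $L^2(\mathbb S)$ almost surely, and the measures $|\psi_i|^2du$ and $|\phi_i|^2du$ converge weakly to probability measures $\mu$ and $\mu'$.

The map $u\mapsto[Au]$ sends $|U_A\phi_i|^2du$ to $|\phi_i|^2du$. Hence $u\mapsto[A_w(z)u]$ sends $\mu$ to $\mu'$ for almost every $z$, and by continuity for every $z$. By Proposition 5, $\mu'$ is then the point mass at $e$ whenever $\mu(\{-e\})=0$. Since $d\ge2$, there is more than one such $e$. This contradiction proves the claim.

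Given $B'$, the matrices $G_{j,j+1}$ are independent. The numbers $\varrho_j=\|\mathbb E[U_{G_{j,j+1}}\mid B']\|$ are identically distributed and are less than one. By (4),
$$\mathbb E\big[\|G_{0,T}\|^{-(d-1)/2}\mid B'\big]\le\mathbb E\big[\langle U_{G_{0,T}}1,1\rangle\mid B'\big]\le\prod_{j=0}^{T-1}\varrho_j\le\exp\Big(-\sum_{j=0}^{T-1}(1-\varrho_j)\Big).$$
Jensen's inequality and (15) give $\gamma\ge\frac2{d-1}\mathbb E(1-\varrho_0)>0$.

*Admissible inputs.* For fixed $w$, set
$$\pi_w(\delta)=\sup_{u,v\in\mathbb S}\mathbb P\big(|[A_w(a_HZ_0)u]-v|<\delta\big).$$
We claim that $\pi_w(\delta)\to0$ as $\delta\to0$. Otherwise, compactness and the reverse Fatou lemma give $u,v$ such that $[A_w(z)u]=v$ on a set of $z$ of positive measure. This equality says that $A_w(z)\iota(u)$ and $\iota(v)$ are parallel, which is an analytic condition on $z$. It would thus hold for all $z$, contradicting Proposition 5 with $e\notin\{-u,v\}$.

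For admissible $u$, the triple $(B',u,G_{1,T})$ is independent of $Z_0$. Therefore the event
$$\mathcal E_T=\big\{\,|[G_{0,1}u]+e_{G_{1,T}}|<1/T\,\big\}$$
has probability at most $\mathbb E\,\pi_{B'}(1/T)$. This bound tends to zero and does not depend on $u$. Outside $\mathcal E_T$, (4) gives
$$0\le\log\|G_{0,T}\|-\log|G_{0,T}\cdot u|\le2\log\|G_{0,1}\|+\log(4T^2).$$
On $\mathcal E_T$, the same difference is at most $2\log\|G_{0,T}\|$. The variables $T^{-1}\log\|G_{0,T}\|$ are uniformly integrable by (15), so $\delta_T\to0$. $\square$

### 3.5 Explosion by proxy

We now apply the proxies in every window to solve Problem 2. With $D_H$ from (14) and $\gamma$ from (15), define
$$\lambda(H,d)=\begin{cases}\dfrac{(d-1)D_H}{2d}-\dfrac1{4d},&H\le1/2,\\[2ex](2\pi d)^{-1/(2H)}\,\gamma(H,d),&H>1/2.\end{cases}\tag{16}$$

**Theorem 4 (Phase diagram).** *Consider the ResNet (1) with $d\ge2$ and $H\in(0,1)$, and let $\eta=\max(H,1/2)$. As $L\to\infty$:*

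1. *If $\beta>\eta$, then $h_L\to h_0$ in probability.*
2. *If $\beta=\eta$, then $\log(|h_L|/|h_0|)$ is bounded in probability.*
3. *If $0<\beta<\eta$, then*
$$\frac1{L^{1-\beta/\eta}}\log\frac{|h_L|}{|h_0|}\longrightarrow\lambda(H,d)\quad\text{in probability}.$$

*The constant $\lambda(H,d)$ is positive for every $d\ge3$, and $\lambda(H,2)$ has the sign of $H-1/2$.*

*Proof.* Given a window length $n$, let $I=\lfloor L/n\rfloor$. For $0\le i\le I$, window $i$ consists of layers $in+1,\dots,(i+1)n$. Its normalized input is $u_i=h_{in}/|h_{in}|$, or a fixed unit vector if $h_{in}=0$.

*Case $H>1/2$.* We have $L/N=(2\pi d)^{-1/(2H)}L^{1-\beta/H}$. If $\beta\ge H$, the network fits in one window with $T=1$. Statement 1 then follows from Proposition 1, since $K(L/N)^\nu\to0$ in probability. Statement 2 follows from (7).

Let $\beta<H$, fix $T$, and take $n=\lceil TN\rceil$. Then $TI\sim L/N\to\infty$. Let $K_i$ be the constant $K$ of window $i$, and let $\mathcal G_i=\{K_i\le c_0N^\nu\}$. The probability that some $\mathcal G_i$ fails is at most $C_{p,T}(I+1)N^{-\nu p}$, which tends to zero for large $p$.

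On $\mathcal G_i$, let $Y_i$ be the logarithm of the output norm of window $i$ with input $u_i$, and set $Y_i=0$ elsewhere. Let $Y_i'=\log|G_{in/N,\,in/N+T}\cdot u_i|$. Theorem 1 is uniform over the inputs and provides uniform integrability. By stationarity, it gives $\sup_i\mathbb E|Y_i-Y_i'|\to0$.

The input $u_i$ is a function of $(V_k\mathbf 1)_{k\le in}$, of $W$, and of the matrices $V_k(\mathrm{Id}-\mathbf 1\mathbf 1^\top/d)$. The last two families are independent of $B$. So $u_i$ is admissible for the driver shifted to the start of its window, and Theorem 3 yields
$$\mathbb E\Big|\frac1{TI}\sum_{i<I}Y_i-\gamma\Big|\le\delta_T+o(1).$$
When all the $\mathcal G_i$ hold, homogeneity and (7) show that $\log(|h_L|/|h_0|)$ differs from $\sum_{i<I}Y_i$ by at most $C_T(1+K_I^{1/\nu})$. Statement 3 follows from Markov's inequality, letting $L\to\infty$ and then $T\to\infty$. Positivity of $\lambda$ is part of Theorem 3.

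*Case $H\le1/2$.* If $\beta>1/2$, choose $q>1/\beta$ in Section 3.3. Then $L\le n$. The truncated trajectory stays uniformly close to its input with probability tending to one, and on this event the truncation is inactive. This proves statement 1.

Let $\beta\le1/2$. In each window, run the truncated network from $u_i$, and call its total increment $\Delta_i$. By (13), all these trajectories stay within distance $1/2$ of their inputs, except with probability at most $C_pL(\alpha\sqrt n)^p$. By (12), this bound tends to zero for large $p$.

Outside this exceptional event, the truncation is inactive and $\log(|h_L|/|h_0|)=\sum_{i<I}\log|u_i+\Delta_i|+O(1)$. Taylor's formula gives
$$\log|u_i+\Delta_i|=Q_i+O(|\Delta_i|^3),\qquad Q_i=\langle u_i,\Delta_i\rangle+\tfrac12|\Delta_i|^2-\langle u_i,\Delta_i\rangle^2.$$
By Theorem 2, in $L^1$ and uniformly in $i$,
$$\mathbb E_{in}Q_i=\frac{\alpha^2n}d\Big(\frac{D_H-1/2}2+\frac{dD_H}2-D_H\Big)+o(\alpha^2n)=\lambda\alpha^2n+o(\alpha^2n).$$
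By (13), the cubic terms have total mean $O(I\alpha^3n^{3/2})=o(\alpha^2L)$. The martingale $\sum_{i<I}(Q_i-\mathbb E_{in}Q_i)$ has $L^2$ norm $O(\alpha\sqrt L)$. Thus
$$\log\frac{|h_L|}{|h_0|}=\lambda\alpha^2L+o_{\mathbb P}(\alpha^2L)+O_{\mathbb P}(1+\alpha\sqrt L).$$
Since $\alpha^2L=L^{1-2\beta}$, this proves statements 2 and 3.

For $H=1/2$, we have $D_H=1/2$ and $\lambda=(d-2)/(4d)$. For $H<1/2$, we have $0<\kappa(\rho(r))<1/(2\pi)$ for $r\ne0$, and $\sum_{r\ne0}\rho(r)=-1$. Therefore
$$\frac12-\frac1{2\pi}<D_H<\frac12.\tag{17}$$
The upper bound gives $\lambda(H,2)<0$. The lower bound gives $(d-1)D_H>1-1/\pi>1/2$ for $d\ge3$, so $\lambda(H,d)>0$. $\square$

*Remark 1.* The negative term in (16) is given by the mean of the error function of [16]. Indeed, (2) implies $\mathbb E[\frac12f_k'(u)f_k(u)]=\frac{\alpha^2}{4d}u$ for $u\in\mathbb S$. This remainder is what makes the rate negative at width two. For $H>1/2$, its cumulative size $\alpha^2L$ is negligible compared with the growth $\alpha^{1/H}L$.

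*Remark 2.* The Jacobian $J_L$ computed by backpropagation satisfies $J_Lh_0=h_L$, since $g_k'(x)x=g_k(x)$. Hence $\|J_L\|$ explodes at least at the rate of Theorem 4. For a loss gradient $p_L\ne0$ and its backpropagated value $p_0=J_L^\top p_L$,
$$\frac{|p_0|}{|p_L|}\ge|\cos\angle(p_L,h_L)|\,\frac{|h_L|}{|h_0|}.$$
In particular, gradients explode at least at this rate when $p_L$ has a uniform direction independent of the network.

## 4 Numerical illustration

We evaluate (16) and (17) at the two smallest widths and at the width $d=40$ used in [15]. These values are asymptotic constants from Theorem 4, not simulation results.

| | $H<1/2$ | $H=1/2$ | $H>1/2$ |
|---|---|---|---|
| Critical exponent | $1/2$ | $1/2$ | $H$ |
| Normalization of the log-norm | $L^{1-2\beta}$ | $L^{1-2\beta}$ | $L^{1-\beta/H}$ |
| $d=2$ | $-1/(8\pi)<\lambda<0$ | $\lambda=0$ | $\lambda>0$ |
| $d=3$ | $0.030<\lambda<1/12$ | $\lambda=1/12$ | $\lambda>0$ |
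| $d=40$ | $0.159<\lambda<0.2375$ | $\lambda=0.2375$ | $\lambda>0$ |

At $d=40$, negative correlations leave the power of $L$ unchanged and reduce the rate by less than one third, however small $H$ is. This agrees with the saturation seen in the experiments.

## 5 Conclusion

We have established the identity-to-explosion transition for ReLU ResNets with fractional weights, for every Hurst index and every width $d\ge3$, together with the exact growth rate. The proof bounds the error between each window of layers and a proxy, uniformly over its inputs. For $H>1/2$, the error is negligible and the growth is that of a Lorentz flow. For $H\le1/2$, the second-order remainder enters the rate, and it makes the rate negative at width two when $H<1/2$.

Several questions remain. We have no closed form for $\gamma(H,d)$, and our result for gradients is only a lower bound in the explosive regime. It would also be useful to treat the non-Gaussian correlated initializations of [2], for which a substitute for Proposition 4 is needed.
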